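# CONJUGATE GRADIENT METHODS FOR SADDLE POINT PROBLEMS WITH AN INDEFINITE LEADING BLOCK: SHARP BOUNDS AND OPTIMAL COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric saddle point systems are considered whose (1,1) block is coercive on the nullspace of the constraints but may be indefinite elsewhere. The conjugate gradient method of Schöberl and Zulehner, which Herzog and Sachs applied to constrained optimal control, is shown to remain valid under its usual scaling conditions. Its worst-case spectral interval is determined exactly. For semidefinite blocks, a relaxed multiplier update lowers the condition number bound from $(3+\sqrt5)\beta/\alpha$ to $(1+\sqrt\alpha)^2\beta/\alpha$, where $\alpha<1<\beta$ measure the quality of the two inner preconditioners. No deterministic matrix-vector method has a better worst-case convergence factor than the one belonging to $\beta/\alpha$. A second variant has condition number at most $6\kappa_0$, where $\kappa_0$ bounds the condition number of the reduced Hessian. The norm of the (1,1) block enters only its cost per step, and only logarithmically. For $\kappa_0\ge2$, its asymptotic worst-case cost is optimal among the same methods up to an absolute constant, logarithm included. The results are applied to Newton steps for semilinear elliptic control problems under a second-order condition.

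**Key words.** preconditioned conjugate gradient method, saddle point problems, reduced Hessian, lower complexity bounds, optimal control of PDEs

**AMS subject classifications.** 49M15, 65F08, 65F10, 65Y20

## 1. Introduction.

Bramble and Pasciak [2] observed that a change of scalar product can make the preconditioned conjugate gradient (pcg) method applicable to

$$\mathcal K\begin{pmatrix}x\\ q\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^\top\\ B&0\end{pmatrix},\tag{1.1}$$

where $A$ is symmetric and $B$ has full row rank. They took $A$ positive definite. Schöberl and Zulehner [18] treated semidefinite $A$ that are coercive on $\ker B$. Herzog and Sachs [6, Theorem 2.2, Corollary 2.3] built a solver for control and state constrained problems on the resulting estimate

$$\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\le(3+\sqrt5)\,\frac\beta\alpha,\qquad \frac\beta\alpha\sim\frac{\|a\|}{\alpha_0}\Big(\frac{\|b\|}{k_0}\Big)^2.\tag{1.2}$$

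Here $\|a\|$ and $\|b\|$ bound $A$ and $B$, $\alpha_0$ is the coercivity constant on $\ker B$, and $k_0$ is the inf-sup constant. They point out that $A\succeq0$ can fail for nonlinear problems, even near a strict local minimizer, and they leave this case open [6, Section 5].

We improve (1.2) in three respects.

1. **Semidefiniteness is unnecessary.** Under the scaling conditions of [6], the preconditioned matrix is positive definite exactly when $A$ is positive definite on $\ker B$. The unchanged algorithm then has condition number at most $9\beta/\alpha$ (Theorem 2.2, Corollary 2.3).
2. **The constant can be made asymptotically optimal.** For $A\succeq0$, one scalar parameter replaces $3+\sqrt5$ by $(1+\sqrt\alpha)^2$ at no extra cost. No deterministic matrix-vector method achieves the worst-case rate of a constant below one (Theorem 3.2).
3. **The norm of $A$ matters only logarithmically.** Let $\|a\|_0$ bound $A$ on $\ker B$. In the work per digit, the factor $(\|a\|/\alpha_0)^{1/2}$ can be replaced by $(\|a\|_0/\alpha_0)^{1/2}\log(e\|a\|/\|a\|_0)$ (Theorem 2.5). For $\|a\|_0\ge2\alpha_0$, we determine the optimal asymptotic work of deterministic matrix-vector methods up to an absolute constant (Theorem 3.3).

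Several lines of work are related. Detailed analyses of block preconditioners for positive definite $A$ are given in [10, 19], and [5] is a recent study of preconditioners of Bramble–Pasciak type. Our preconditioner and its scalar product belong to the two-parameter family of Krzyżanowski [8], see also [13], so their self-adjointness is known. The parameter acts like the pressure under-relaxation in the SIMPLE scheme [11]. What we add are the positivity criterion, the exact spectral bounds and the choice of the parameter. For indefinite $A$, the bounds in [4, 7] concern indefinite preconditioned spectra and involve the extreme eigenvalues of $A$ on the whole space.

The projected cg method [3] depends only on the reduced Hessian, but it needs exact projections onto $\ker B$. Without such projections, the order $(\|a\|/\alpha_0)^{1/2}\|b\|/k_0$ is known to be optimal for objectives that are strongly convex on the whole space, see Scaman et al. [16] and Salim et al. [15]. We borrow their use of Chebyshev polynomials in $BB^\top$. Their bounds neither identify the constant nor distinguish $\|a\|_0$ from $\|a\|$. Finally, [12, 14, 17] design parameter dependent preconditioners for particular control problems. We keep the given building blocks and ask how fast (1.1) can be solved with them.

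Section 2 contains the two pcg methods and Section 3 the lower bounds. Control problems are treated in Section 4, and Section 5 states what remains open.

**Assumptions.** Let $\mathcal X$ and $\mathcal Q$ be the symmetric positive definite matrices of the scalar products for $x$ and $q$. The conditions on (1.1) are

$$A=A^\top,\qquad -\|a\|\,\mathcal X\preceq A\preceq\|a\|\,\mathcal X,\tag{1.3a}$$

$$\alpha_0\,x^\top\mathcal Xx\le x^\top Ax\le\|a\|_0\,x^\top\mathcal Xx\quad\text{for all }x\in\ker B,\tag{1.3b}$$

$$k_0^2\,\mathcal Q\preceq B\mathcal X^{-1}B^\top\preceq\|b\|^2\mathcal Q,\tag{1.3c}$$

with known constants $0<\alpha_0\le\|a\|_0\le\|a\|$ and $0<k_0<\|b\|$. The upper bound in (1.3b) is no restriction, since $\|a\|_0=\|a\|$ is allowed.

We assume that $\mathcal X^{-1}$ and $\mathcal Q^{-1}$ can be applied. This covers the inexact setting of [6], where $(1-q_X)\widehat{\mathcal X}\preceq\mathcal X\preceq\widehat{\mathcal X}$ and $(1-q_Q)\widehat{\mathcal Q}\preceq\mathcal Q\preceq\widehat{\mathcal Q}$. Indeed, (1.3) then holds for $\widehat{\mathcal X}$ and $\widehat{\mathcal Q}$, with $\alpha_0$ multiplied by $1-q_X$ and $k_0^2$ by $(1-q_X)(1-q_Q)$. Arithmetic is exact throughout.

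**Notation.** The symbols $\preceq$ and $\prec$ refer to the Loewner order, and $|\cdot|$ is the Euclidean norm. We put

$$\kappa_0=\frac{\|a\|_0}{\alpha_0},\qquad \kappa_b=\frac{\|b\|^2}{k_0^2},\qquad \rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Lambda=\sqrt{\kappa_b}+\frac{\log(\|a\|/\|a\|_0)}{\log(1/\rho(\kappa_b))}.$$

Since $\log(1/\rho(\kappa))=2\operatorname{artanh}\kappa^{-1/2}$, we have

$$\log\frac1{\rho(\kappa)}\ge\frac2{\sqrt\kappa}\quad(\kappa>1),\qquad \log\frac1{\rho(\kappa)}\le\frac4{\sqrt\kappa}\quad(\kappa\ge2).\tag{1.4}$$

## 2. Preconditioned Conjugate Gradient Methods.

### 2.1. Relaxed Multiplier Update.

Let $A$ be symmetric, and let $\widehat A$ and $\widehat S$ be symmetric positive definite with

$$-\gamma\widehat A\preceq A\prec\widehat A,\qquad \widehat S\prec B\widehat A^{-1}B^\top\preceq\beta\widehat S\tag{2.1}$$

for some $\gamma\ge0$ and $\beta>1$. For $\theta>0$ we define

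$$\widehat{\mathcal K}_\theta=\begin{pmatrix}I&0\\ B\widehat A^{-1}&I\end{pmatrix}\begin{pmatrix}\widehat A&\theta^{-1}B^\top\\ 0&-\theta^{-1}\widehat S\end{pmatrix},\qquad \mathcal D=\begin{pmatrix}\widehat A-A&0\\ 0&\theta^{-1}(B\widehat A^{-1}B^\top-\widehat S)\end{pmatrix},$$

and $T_\theta=\widehat{\mathcal K}_\theta^{-1}\mathcal K$. By (2.1), $\langle z',z\rangle_{\mathcal D}=z'^\top\mathcal Dz$ is a scalar product. The vector $(r_x,r_q)=\widehat{\mathcal K}_\theta^{-1}(s_x,s_q)$ is computed from

$$\widehat Ar'=s_x,\qquad \widehat Sv=Br'-s_q,\qquad \widehat Ar_x=s_x-B^\top v,\qquad r_q=\theta v.\tag{2.2}$$

The method of [6, 18] is the case $\theta=1$.

In proofs we pass to the variables $\widehat A^{1/2}x$ and $\widehat S^{1/2}q$, so that $\widehat A=I$ and $\widehat S=I$. With $E=I-A$ and $C=BB^\top-I$, condition (2.1) becomes

$$0\prec E\preceq(1+\gamma)I,\qquad 0\prec C\preceq(\beta-1)I,$$

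and $\mathcal D=\operatorname{diag}(E,C/\theta)$. The orthogonal projector onto $\ker B$ is denoted by $\Pi$.

**LEMMA 2.1.** *In these variables, all $z=(x,q)$ and $z'=(x',q')$ satisfy*

$$\langle z',T_\theta z\rangle_{\mathcal D}=x'^\top EAx+q'^\top Cq+(BEx'-Cq')^\top(BEx-Cq).$$

*In particular, $T_\theta$ is self-adjoint with respect to $\mathcal D$.*

*Proof.* Put $w=BEx-Cq$. For $(s_x,s_q)=\mathcal Kz$, formula (2.2) gives $v=q-w$, and hence $T_\theta z=(Ax+B^\top w,\ \theta(q-w))$. Multiply by $z'^\top\mathcal D$. The result is symmetric in $z$ and $z'$ because $E$ commutes with $A$. □

The spectrum is governed by the quadratic polynomials

$$p_t(\lambda)=\lambda^2-\big[\beta(\theta+t)+(\beta-1)\gamma\big]\lambda+\beta\theta t,\qquad 0<t\le1.$$

We have $p_t(0)>0$ and $p_t(\theta)=-(\beta-1)\theta(\theta+\gamma)<0$. Thus $p_t$ has one root in $(0,\theta)$ and one in $(\theta,\infty)$. Let $\lambda_-(\alpha)$ be the smaller root of $p_\alpha$, and let $\lambda_+$ be the larger root of $p_1$.

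**THEOREM 2.2.** *Suppose that (2.1) holds, and let $\theta>0$ and $0<\alpha<1$.*

(a) *$T_\theta$ has as many negative eigenvalues, and as many zero eigenvalues, as the form $x^\top Ax$ on $\ker B$.*

(b) *All eigenvalues of $T_\theta$ are at most $\lambda_+$.*

(c) *If $x^\top Ax\ge\alpha\,x^\top\widehat Ax$ on a subspace of codimension at most $J$ in $\ker B$, then at most $J$ eigenvalues of $T_\theta$ are smaller than $\lambda_-(\alpha)$.*

(d) *$[\lambda_-(\alpha),\lambda_+]$ is the smallest closed interval that contains the spectrum of $T_\theta$ for all problems satisfying (2.1) and the hypothesis of (c) with $J=0$.*

*Proof.* By Lemma 2.1,

$$\langle z,(T_\theta-\lambda I)z\rangle_{\mathcal D}=x^\top E(A-\lambda I)x+\Big(1-\frac\lambda\theta\Big)q^\top Cq+|BEx-Cq|^2.\tag{2.3}$$

Let $0\le\lambda<\theta$ and $t=1-\lambda/\theta$. The form (2.3) is strictly convex in $q$, with minimizer $q=(tI+C)^{-1}BEx$. In terms of $\xi=E^{1/2}x$, the minimum is $\xi^\top G_\lambda\xi$, where

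$$G_\lambda=(1-\lambda)I-E^{1/2}F_\lambda E^{1/2},\qquad F_\lambda=I-tB^\top(tI+C)^{-1}B.$$

By Sylvester's law of inertia, $T_\theta-\lambda I$ and $G_\lambda$ have equal numbers of negative eigenvalues and equal numbers of zero eigenvalues.

The matrix $F_\lambda$ is the identity on $\ker B$. An eigenvector of $B^\top B$ with eigenvalue $s\in(1,\beta]$ is an eigenvector of $F_\lambda$ with eigenvalue $\lambda(s-1)/(\theta s-\lambda)$, which is nondecreasing in $s$. Therefore

$$F_0=\Pi,\qquad F_\lambda\preceq(1-\varphi)\Pi+\varphi I,\qquad \varphi=\frac{\lambda(\beta-1)}{\theta\beta-\lambda}\in[0,1).$$

Let $\mu_j$ be the eigenvalues of $\Pi A\Pi$ on $\ker B$. The matrices $E^{1/2}\Pi E^{1/2}$ and $\Pi E\Pi$ have the same nonzero eigenvalues, namely $1-\mu_j$.

(a) The eigenvalues of $G_0=I-E^{1/2}\Pi E^{1/2}$ are the $\mu_j$, together with eigenvalues equal to one.

(b) Let $\lambda=\lambda_+$. Then $\lambda>\theta$, and $\lambda>1$ because $p_1(1)=-(\beta-1)(1+\gamma)<0$. Hence

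$$U:=x^\top E(\lambda I-A)x\ge\frac{\lambda+\gamma}{1+\gamma}|Ex|^2,\qquad V:=\frac{\lambda-\theta}\theta q^\top Cq\ge\frac{\lambda-\theta}{\theta(\beta-1)}|Cq|^2.$$

The Cauchy–Schwarz inequality yields

$$|BEx-Cq|^2\le\big(\sqrt\beta\,|Ex|+|Cq|\big)^2\le\Big[\frac{\beta(1+\gamma)}{\lambda+\gamma}+\frac{\theta(\beta-1)}{\lambda-\theta}\Big](U+V).$$

The bracket equals $1-p_1(\lambda)/\big((\lambda+\gamma)(\lambda-\theta)\big)=1$. Thus (2.3) is nonpositive.

(c) For $0\le\lambda<\theta$ we have

$$G_\lambda\succeq\big(1-\lambda-\varphi(1+\gamma)\big)I-(1-\varphi)E^{1/2}\Pi E^{1/2}.$$

At most $J$ eigenvalues of $E^{1/2}\Pi E^{1/2}$ exceed $1-\alpha$. So with at most $J$ exceptions, the eigenvalues of $G_\lambda$ are at least

$$\alpha-\lambda-\varphi(\alpha+\gamma)=\frac{p_\alpha(\lambda)}{\theta\beta-\lambda}.\tag{2.4}$$

This vanishes at $\lambda=\lambda_-(\alpha)$.

(d) For the scalar blocks $A=-\gamma$ and $B=\sqrt\beta$, the characteristic polynomial of $T_\theta$ is $p_1$. Hence $\lambda_+$ is attained.

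For the other end, take $B=(0,\sqrt\beta)$ and

$$E=(1-\eta)\,uu^\top+\eta(1-\alpha)I,\qquad u=\big(\sqrt{1-\alpha},\sqrt{\alpha+\gamma}\big)^\top,\qquad 0<\eta<1.$$

All hypotheses hold, and $F_\lambda=\operatorname{diag}(1,\varphi)$. As $\eta\to0$, the smallest eigenvalue of $G_\lambda$ tends to $1-\lambda-u^\top F_\lambda u$, which equals (2.4). This number is negative for $\lambda_-(\alpha)<\lambda<\theta$. For any such $\lambda$ and small $\eta$, $T_\theta$ therefore has an eigenvalue below $\lambda$. The direct sum of the two examples approaches both ends at once. □

**COROLLARY 2.3.** *Suppose that (2.1) holds and that $x^\top Ax\ge\alpha\,x^\top\widehat Ax$ on $\ker B$, with $0<\alpha<1$. Then $T_\theta$ is self-adjoint and positive definite with respect to $\mathcal D$. Moreover,*

$$\kappa(T_1)\le(2+\gamma)(1+\alpha+\gamma)\,\frac\beta\alpha,\tag{2.5}$$

$$\kappa(T_\theta)\le\big(\sqrt{1+\gamma}+\sqrt{\alpha+\gamma}\big)^2\,\frac\beta\alpha\qquad\text{for }\theta=\sqrt{(1+\gamma)(\alpha+\gamma)}.\tag{2.6}$$

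*Under (1.3), the hypotheses hold for $\widehat A=\mathcal X/\sigma$ and $\widehat S=(\sigma/\tau)\mathcal Q$ whenever $0<\sigma<1/\|a\|$ and $\tau>1/k_0^2$, with*

$$\alpha=\sigma\alpha_0,\qquad \beta=\tau\|b\|^2,\qquad \gamma=\sigma\|a\|<1.$$

*In this case $\kappa(T_1)\le9\beta/\alpha$. If $A\succeq0$, one may take $\gamma=0$, and $\theta=\sqrt\alpha$ gives $\kappa(T_\theta)\le(1+\sqrt\alpha)^2\beta/\alpha$.*

*Proof.* The roots of $p_t$ are positive, their sum is at most $\beta(\theta+t+\gamma)$, and their product is $\beta\theta t$. Hence

$$\lambda_+\le\beta(1+\theta+\gamma),\qquad \lambda_-(\alpha)\ge\frac{\theta\alpha}{\theta+\alpha+\gamma}.\tag{2.7}$$

Inserting the two values of $\theta$ gives (2.5) and (2.6). The values of $\alpha$ and $\gamma$ follow from (1.3a) and (1.3b). Condition (1.3c) reads $\tau k_0^2\widehat S\preceq B\widehat A^{-1}B^\top\preceq\tau\|b\|^2\widehat S$. □

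Consequently, $k$ pcg steps reduce the error by the factor $2\rho(\kappa(T_\theta))^k$ in the norm $\langle z,T_\theta z\rangle_{\mathcal D}^{1/2}$.

**REMARK 2.4.**

1. A pcg step needs one product with each of $A$, $B$ and $B^\top$, two solves with $\widehat A$ and one with $\widehat S$. Indeed, all preconditioned residuals and search directions are linear combinations of outputs of (2.2). Formula (2.2) also supplies $\widehat Ar_x$, $\widehat Sv$, $B^\top v$ and $\widehat A^{-1}B^\top v=r'-r_x$, and one more product gives $Ar_x$. If these vectors are carried through the recurrences, the scalar products need no further matrix operations. For $(s_x,s_q)=\mathcal K(x,q)$, the vector $s_x$ is then available and $Br'-s_q=B(r'-x)$.

2. A failure of positivity yields a feasible direction of nonpositive curvature. Assume only (2.1), in normalized variables, and let $\langle z,T_\theta z\rangle_{\mathcal D}\le0$ for some $z=(x,q)\ne0$. Then $x\neq0$, and $d=\Pi Ex$ satisfies $0<x^\top Ex\le|d|^2$ by the formula for $G_0$. Hence $|d|^2=d^\top Ex\le(d^\top Ed)^{1/2}|d|$, which means $d^\top Ad\le0$.

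### 2.2. Dependence on the Reduced Hessian.

We next transform (1.1) so that its (1,1) block becomes small outside $\ker B$. Put

$$\ell=\Big\lceil\frac{\log(20\|a\|/\|a\|_0)}{\log(1/\rho(\kappa_b))}\Big\rceil.$$

By (1.4), $\ell\le\frac52\Lambda$. Let $\chi$ be the Chebyshev polynomial of degree $\ell$ for the interval $[k_0^2,\|b\|^2]$, normalized by $\chi(0)=1$. On this interval,

$$|\chi|\le2\rho(\kappa_b)^\ell\le\eta:=\frac{\|a\|_0}{10\|a\|}.$$

With the polynomial $\tilde\chi(t)=(1-\chi(t))/t$, define

$$R=\tilde\chi(\mathcal Q^{-1}B\mathcal X^{-1}B^\top)\mathcal Q^{-1},\qquad P=I-\mathcal X^{-1}B^\top RB,\qquad N=-\tfrac12RB\mathcal X^{-1}A(I+P).$$

**THEOREM 2.5.** *Suppose that (1.3) holds. Then $(x,q)$ solves (1.1) if and only if*

$$\begin{pmatrix}P^\top AP&B^\top\\ B&0\end{pmatrix}\begin{pmatrix}x\\ q-Nx\end{pmatrix}=\begin{pmatrix}f+N^\top g\\ g\end{pmatrix}.\tag{2.8}$$

*With $\widehat A=\frac98\|a\|_0\mathcal X$ and $\widehat S^{-1}=(\frac98)^2\|a\|_0R$, system (2.8) satisfies the hypotheses of Corollary 2.3, and*

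$$\kappa(T_1)\le6\,\frac{\|a\|_0}{\alpha_0}.$$

*A pcg step for (2.8) needs one product with $A$, at most $3\ell$ products with each of $B$ and $B^\top$, and $O(\ell)$ applications of $\mathcal X^{-1}$ and $\mathcal Q^{-1}$.*

*Proof.* We may assume $\mathcal X=I$ and $\mathcal Q=I$. Then $P=\chi(B^\top B)$ and $B^\top N=-\frac12(I-P)A(I+P)$. It follows that $PAP=A+B^\top N+N^\top B$, which proves the equivalence.

Write $x=x_0+x_1$ with $x_0=\Pi x$. Then $Px=x_0+Px_1$ and $|Px_1|\le\eta|x_1|$. Therefore

$$|x^\top PAPx-x_0^\top Ax_0|\le\|a\|\big(2\eta|x_0||x_1|+\eta^2|x_1|^2\big)\le\|a\|(\eta+\eta^2)|x|^2\le0.11\,\|a\|_0|x|^2.$$

Thus $-0.11\|a\|_0I\preceq PAP\preceq1.11\|a\|_0I\prec\widehat A$. On $\ker B$, the forms of $PAP$ and $A$ agree.

The matrix $R$ is a polynomial in $BB^\top$, and $RBB^\top=I-\chi(BB^\top)$ has its spectrum in $[0.9,1.1]$. Hence $R\succ0$, and $\widehat S^{-1}B\widehat A^{-1}B^\top=\frac98RBB^\top$ has its spectrum in $[1.01,1.25]$.

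Corollary 2.3 now applies with $\alpha=8/(9\kappa_0)$, $\beta=5/4$ and $\gamma=1/10$. By (2.5),

$$\kappa(T_1)\le2.1\cdot2\cdot\tfrac54\cdot\tfrac98\,\kappa_0<6\kappa_0.$$

An application of $R$ takes $\ell-1$ products with each of $B$ and $B^\top$, and one of $P$ takes $\ell$. The operation count follows from Remark 2.4. □

The work per digit is thus $O(\sqrt{\kappa_0}\,\Lambda)$. By (1.4) and the inequality $1+\log t\le t$,

$$\sqrt{\kappa_0}\,\Lambda\le\sqrt{\frac{\|a\|_0}{\alpha_0}}\;\frac{\|b\|}{k_0}\Big(1+\frac12\log\frac{\|a\|}{\|a\|_0}\Big)\le\sqrt{\frac{\|a\|}{\alpha_0}}\;\frac{\|b\|}{k_0}.\tag{2.9}$$

The right-hand side is the order that (1.2) provides.

## 3. Lower Bounds.

In this section $\mathcal X=I$ and $\mathcal Q=I$. We consider two classes of problems, each of unrestricted dimension.

- For $0<\alpha<1<\beta$ and $\gamma\ge0$, the class $\mathcal C_1$ is defined by $-\gamma I\preceq A\preceq I$, $\;x^\top Ax\ge\alpha|x|^2$ on $\ker B$, and $I\preceq BB^\top\preceq\beta I$.
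- The class $\mathcal C_2$ is defined by (1.3), with given constants.

A *matrix-vector method* receives $f$, $g$ and the constants of the class. It chooses vectors adaptively, by arbitrary deterministic rules, and obtains their products with $A$, $B$ or $B^\top$. It then returns an approximation of the solution $z^*=(x^*,q^*)$. Its total number of products must be bounded independently of the problem, but only the products with $B^\top$ are charged.

Let $e_k(\mathcal C)$ be the infimum, over all methods with at most $k$ charged products, of the worst relative Euclidean error on the class $\mathcal C$. The optimal convergence factor is

$$\rho^*(\mathcal C)=\limsup_{k\to\infty}e_k(\mathcal C)^{1/k}.$$

The next lemma reduces lower bounds to a computation with small matrices. The last step of its proof is the classical resisting oracle argument, compare [9].

**LEMMA 3.1.** *Let $\mathcal C$ be one of the two classes. Let $A_0$ be real symmetric, and let $B(\zeta)=B_0+\zeta B_1$ have real coefficients and one more column than rows. Assume the following.*

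(i) *For every $|\zeta|=1$, the pair $(A_0,B(\zeta))$ satisfies the inequalities that define $\mathcal C$, with conjugate transposes.*

(ii) *For some $r\in(0,1)$, the kernels of $B(r)$ and $B(1/r)$ are spanned by nonzero real vectors $v$ and $\tilde v$ with $\tilde v^\top A_0v=0$.*

*Then $\rho^*(\mathcal C)\ge r$.*

*Proof.* By (i), the matrix

$$K(\zeta)=\begin{pmatrix}A_0&B(1/\zeta)^\top\\ B(\zeta)&0\end{pmatrix}$$

is invertible on the unit circle. By (ii), $A_0v$ lies in the range of $B(1/r)^\top$, so $K(r)$ is singular. Choose a real vector $h$ outside the range of $K(r)$, and expand

$$K(\zeta)^{-1}h=\sum_{j\in\mathbb Z}w_j\zeta^{-j}$$

near the unit circle. The $w_j$ are real and summable. We claim that

$$\limsup_{j\to+\infty}|w_j|^{1/j}\ge r.\tag{3.1}$$

Otherwise the series would converge on an annulus containing both $r$ and the unit circle. The identity theorem would then put $h$ in the range of $K(r)$.

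Fix a method that uses at most $L$ products, at most $k$ of them with $B^\top$. For $M>L+k+1$ and indices modulo $M$, define

$$(Ax)_j=A_0x_j,\qquad (Bx)_j=B_0x_j+B_1x_{j+1}.$$

By (i) and the discrete Fourier transform, this problem belongs to $\mathcal C$. Let its right-hand side be $h$ at the index $0$ and zero elsewhere. Its solution is $w^M_j=\sum_iw_{j+iM}$. A product with $A$ does not enlarge the support of a vector. A product with $B$ extends it by at most one index to the left, and a product with $B^\top$ by at most one index to the right.

Take the direct sum of this problem with $2L+5$ further copies that have zero right-hand sides, and call it the model. We give the method an image of the model under orthogonal maps of the $x$-space and of the $q$-space. Such an image again belongs to $\mathcal C$. The two maps are built as isometries on growing subspaces, starting with the spans of $f$ and $g$.

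Suppose that a vector chosen by the method has a component orthogonal to the current range. We assign to this component a preimage of equal length that lies in the added copies and is orthogonal to the current domain. There is room for this, since the domains never exceed dimension $2L+4$. We then compute the product in the model and extend the relevant isometry to the result in any way. The output is treated like a chosen vector. At the end, both maps are completed to orthogonal matrices. Being deterministic, the method runs in exactly this way on the resulting problem.

By induction, the part in the first copy of every vector in either domain is supported in $\{-L,\dots,k\}$. Hence the error is at least $|w^M_{k+1}|$, while $|z^*|\le\sum_j|w_j|$. Letting $M\to\infty$ gives $e_k(\mathcal C)\ge|w_{k+1}|/\sum_j|w_j|$. Now apply (3.1). □

All examples below use the functions

$$c=\frac{1+\zeta}2,\qquad s=\frac{1-\zeta}2,\qquad t=\frac{d\,s}{c},$$

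with a constant $d\ge1$. On the unit circle, $|c|^2+|s|^2=1$ and $t$ is purely imaginary. The point $\zeta=-1$ is covered by continuity. Replacing $\zeta$ by $1/\zeta$ changes the sign of $t$. A real value $t\in(0,d)$ corresponds to

$$\zeta=\rho(d^2/t^2).\tag{3.2}$$

### 3.1. The Constant.

**THEOREM 3.2.** *For $0<\alpha<1<\beta$ and $\gamma\ge0$,*

$$\rho\Big(\frac\beta\alpha\Big)\le\rho^*(\mathcal C_1)\le\rho\Big(\big(\sqrt{1+\gamma}+\sqrt{\alpha+\gamma}\big)^2\frac\beta\alpha\Big).\tag{3.3}$$

*If in addition $\beta\ge3$ and $2\alpha+\gamma\le1$, then*

$$\rho^*(\mathcal C_1)\ge\rho\Big(\big(1-\alpha+\sqrt{(\alpha+\gamma)(1-\alpha)}\big)\frac{\beta-1}\alpha\Big).\tag{3.4}$$

*Proof.* For the upper bound, take $\widehat A=\omega I$ and $\widehat S=\omega^{-2}I$ with $\omega>1$. Corollary 2.3 applies with the constants $\alpha/\omega$, $\omega\beta$ and $\gamma$. For fixed $\omega$, the pcg error norm is equivalent to the Euclidean norm, uniformly on $\mathcal C_1$. By Remark 2.4, $k$ steps from the initial guess zero use $k+1$ products with $B^\top$. Apply (2.6) and let $\omega\to1$.

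For the lower bound in (3.3), take

$$d=\sqrt\beta,\qquad A_0=\operatorname{diag}(1,\alpha),\qquad B(\zeta)=(c,\ d\,s).\tag{3.5}$$

On the unit circle, $BB^*=|c|^2+\beta|s|^2\in[1,\beta]$. The kernel vectors are $v=(t,-1)$ and $\tilde v=(-t,-1)$. The product $\tilde v^\top A_0v=\alpha-t^2$ vanishes at $t=\sqrt\alpha$. Lemma 3.1 and (3.2) give the claim.

For (3.4), put $d^2=\beta-1$, $\ \omega^2=1+d^2/(d^2-1)\in(2,3]$ and $u=\sqrt{(\alpha+\gamma)(1-\alpha)}$. Take

$$A_0=\begin{pmatrix}\alpha&0&-u\\ 0&1&0\\ -u&0&1-\alpha-\gamma\end{pmatrix},\qquad B(\zeta)=\begin{pmatrix}d\,s&-c&0\\ 0&d\,s&-\omega c\end{pmatrix}.$$

The eigenvalues of $A_0$ are $1$, $1$ and $-\gamma$.

Let $|\zeta|=1$. The off-diagonal entries of $BB^*$ have modulus $d|s||c|$. The diagonal entries of $BB^*-I$ are at least $(d^2-1)|s|^2$ and $(\omega^2-1)|c|^2$. Those of $\beta I-BB^*$ are at least $d^2|c|^2$ and $|s|^2$. In both cases the product is at least $d^2|s|^2|c|^2$. Hence $I\preceq BB^*\preceq\beta I$.

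The kernel is spanned by $v=(\omega,\omega t,t^2)$. For imaginary $t$, the assumption $1-\alpha-\gamma\ge\alpha$ gives

$$v^*A_0v=\alpha\omega^2+(\omega^2+2u\omega)|t|^2+(1-\alpha-\gamma)|t|^4\ge\alpha|v|^2.$$

This verifies (i). For real $t$, we have $\tilde v=(\omega,-\omega t,t^2)$ and

$$\omega^{-2}\,\tilde v^\top A_0v=\alpha-\Big(1+\frac{2u}\omega\Big)t^2+\frac{1-\alpha-\gamma}{\omega^2}\,t^4\le\alpha-(1+u)t^2+\frac{t^4}2.$$

The left-hand side is positive at $t=0$. At $t^2=\alpha/(1-\alpha+u)\le2\alpha$, the right-hand side equals $t^2(t^2/2-\alpha)\le0$. So there is a zero with $0<t^2\le\alpha/(1-\alpha+u)<d^2$. Lemma 3.1 and (3.2) give (3.4). □

For semidefinite $A$, the two condition numbers in (3.3) differ by the factor $(1+\sqrt\alpha)^2$. The relaxed method is therefore asymptotically optimal as $\alpha\to0$, uniformly in $\beta$. By (3.4), a correction of order $\sqrt{\alpha+\gamma}$ is unavoidable when $\alpha+\gamma$ is small and $\beta$ is sufficiently large.

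### 3.2. The Logarithm.

The number $1/\log(1/\rho^*)$ is the asymptotic number of products with $B^\top$ needed to reduce the error by the factor $e$.

**THEOREM 3.3.** *If $\|a\|_0\ge2\alpha_0$, then*

$$\frac1{30}\sqrt{\kappa_0}\,\Lambda\ \le\ \frac1{\log(1/\rho^*(\mathcal C_2))}\ \le\ 10\sqrt{\kappa_0}\,\Lambda.$$

*The lower bound already holds for the problems in $\mathcal C_2$ with $A\succeq\alpha_0I$.*

*Proof.* For the upper bound we use Theorem 2.5. Its proof establishes the strict inequalities in (2.1) with fixed margins. Moreover, $R$, $R^{-1}$ and $N$ are bounded in terms of the constants of the class. After $j$ steps from zero, the relative error is thus $O(\rho(6\kappa_0)^j)$, uniformly on $\mathcal C_2$. The cost is $3\ell j+O(\ell)$ products with $B^\top$. By (1.4),

$$\frac1{\log(1/\rho^*)}\le\frac{3\ell}2\sqrt{6\kappa_0}\le10\sqrt{\kappa_0}\,\Lambda.$$

For the lower bound we may take $k_0=1$, since scaling $B(\zeta)$ does not affect condition (ii). Example (3.5), with $\beta=\kappa_b$ and $A_0=\operatorname{diag}(\|a\|_0,\alpha_0)$, gives

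$$\rho^*\ge\rho(\kappa_0\kappa_b).\tag{3.6}$$

To obtain the logarithm, put $H=\log(\|a\|/\|a\|_0)$ and

$$\eta=\min\{\tfrac12,\rho(\kappa_b)\},\qquad d=\sqrt{\kappa_b}\,\frac{1-\eta}{1+\eta}\ge1,\qquad m=\Big\lfloor\frac H{2\log(1/\eta)}\Big\rfloor.$$

Suppose that $m\ge1$. For $x=(x_0,\dots,x_m)$, define

$$(B(\zeta)x)_i=\frac{(c-d\,s)\,x_i-\eta\,(c+d\,s)\,x_{i-1}}{1-\eta},\qquad i=1,\dots,m,$$

$$A_0=\alpha_0I+\frac{\|a\|_0-\alpha_0}4\,pp^\top,\qquad p=(1,0,\dots,0,-\eta^{-m})^\top.$$

Then $\alpha_0I\preceq A_0\preceq\|a\|_0\,\eta^{-2m}I\preceq\|a\|I$.

On the unit circle, $|c-d\,s|=|c+d\,s|\in[1,d]$. The maps $x\mapsto(x_i)_{i=1}^m$ and $x\mapsto(x_{i-1})_{i=1}^m$ have orthonormal rows. The triangle inequality for $B(\zeta)^*$ therefore shows that the singular values of $B(\zeta)$ lie between $1$ and $d(1+\eta)/(1-\eta)=\sqrt{\kappa_b}$.

The kernel is spanned by the vector with entries $v_i=(\eta\omega)^i$, where $\omega=(1+t)/(1-t)$. On the unit circle, $|\omega|=1$. There we have

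$$|v|^2=\Sigma:=\sum_{i=0}^m\eta^{2i}\in[1,\tfrac43],\qquad |p^\top v|=|1-\omega^m|\le2.$$

Hence $v^*A_0v\le\|a\|_0|v|^2$, and (i) holds.

Now let $t=\tanh\psi$ with $\psi>0$, so that $\omega=e^{2\psi}$ and $\tilde v_i=(\eta/\omega)^i$. Then

$$\tilde v^\top A_0v=\alpha_0\Sigma-(\|a\|_0-\alpha_0)\sinh^2(m\psi).$$

This vanishes when $\sinh^2(m\psi)=\Sigma/(\kappa_0-1)$, a number that is at most $8/(3\kappa_0)$. At that point $t<1\le d$ and $t\le\psi\le m^{-1}\sqrt{8/(3\kappa_0)}$. Lemma 3.1, (3.2) and (3.6) yield

$$\rho^*\ge\rho(\kappa_*),\qquad \sqrt{\kappa_*}=\sqrt{\kappa_0}\,\max\{\sqrt{\kappa_b},\ 0.6\,d\,m\}.$$

By (3.6), this is also true for $m=0$.

It remains to compare $\kappa_*$ with $\Lambda$. If $\kappa_b\le9$, then $d=1$ and $\eta=\rho(\kappa_b)$. Otherwise $d=\sqrt{\kappa_b}/3$ and $\eta=1/2$. Using (1.4) in the second case, we find in both cases

$$\frac H{\log(1/\rho(\kappa_b))}\le\frac{2(m+1)\log(1/\eta)}{\log(1/\rho(\kappa_b))}\le2.1\,d\,(m+1).$$

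Thus $\Lambda\le3.1\sqrt{\kappa_b}+2.1\,d\,m$, and so $\sqrt{\kappa_0}\,\Lambda\le6.6\sqrt{\kappa_*}$. Since $\kappa_*\ge2$, (1.4) gives

$$\frac1{\log(1/\rho^*)}\ge\frac{\sqrt{\kappa_*}}4\ge\frac{\sqrt{\kappa_0}\,\Lambda}{30}.\qquad\square$$

## 4. Application to Constrained Optimal Control Problems.

Let $\Omega$ be a bounded Lipschitz polytope in $\mathbb R^2$ or $\mathbb R^3$, and let $\nu,\varepsilon\in(0,1]$. In this section $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$ when applied to functions. We consider

$$\text{Minimize}\quad\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\qquad\text{s.t.}\quad-\Delta y+y+\phi(y)=u\ \text{ in }\Omega,\quad\partial_ny=0\ \text{ on }\partial\Omega,$$

with a nondecreasing $\phi\in C^2(\mathbb R)$. The three variants studied in [6] for $\phi=0$ are:

- **(CC)** the control constraints $u_a\le u\le u_b$;
- **(MC)** the mixed constraints $y_a\le\varepsilon u+y\le y_b$;
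- **(MY)** the Moreau–Yosida penalty for $y_a\le y\le y_b$, with weight $1/(2\varepsilon)$.

States and adjoint states are discretized by continuous piecewise linear functions. Controls and multipliers are piecewise constant, so that the constraints are imposed on cell averages. In (CC) and (MC), the active set $\mathcal A$ is then a union of cells. We write $\mathcal I=\Omega\setminus\mathcal A$, and $|\mathcal A|$, $|\mathcal I|$ for the measures of these sets.

Consider a semismooth Newton step at an iterate with state $\bar y$ and adjoint state $\bar p$. Put $w=1+\phi''(\bar y)\bar p$ and $c=\phi'(\bar y)$. Let $|w|\le\bar w$ and $0\le c\le\bar c$, where $\bar w\ge1$. The step has the form (1.1), with $x=(y,u)$ and $q=(p,\xi)$ both measured in $H^1\times L^2$. Its bilinear forms are

$$a((y,u),(y',u'))=(wy,y')+\nu(u,u'),\qquad b((y,u),(p,\xi))=(y,p)_{H^1}+(cy,p)-(u,p),$$

supplemented as follows. For (CC), add $(u,\xi)_{L^2(\mathcal A)}$ to $b$. For (MC), add $(\varepsilon u+y,\xi)_{L^2(\mathcal A)}$ to $b$. For (MY), add $\varepsilon^{-1}(y,y')_{L^2(\mathcal A)}$ to $a$ and omit $\xi$. Since $w$ may be negative, $A$ may be indefinite.

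Let $S_h$ be the discrete solution operator of $-\Delta+1+c$, and let $C_\infty$ be its norm from $L^2$ to $L^\infty$. On convex domains with quasi-uniform meshes, $C_\infty$ is bounded independently of the mesh size. This is a standard consequence of $H^2$ regularity, the $L^2$ error estimate and an inverse inequality. Let $C_6$ be the norm of the embedding $H^1(\Omega)\subset L^6(\Omega)$.

**LEMMA 4.1.** *Conditions (1.3a), (1.3c) and the upper bound in (1.3b) hold with the following constants. The last entry is to be replaced by $\|a\|$ if that is smaller.*

| | $\Vert a\Vert$ | $\Vert b\Vert$ | $k_0$ | $\Vert a\Vert_0$ |
|---|---|---|---|---|
| (CC) | $\bar w$ | $2+\bar c$ | $1/2$ | $\nu+\bar wC_\infty^2\lvert\mathcal I\rvert$ |
| (MC) | $\bar w$ | $2+\bar c$ | $\varepsilon$ | $\nu+\bar wC_6^2\lvert\mathcal I\rvert^{2/3}$ |
| (MY) | $\bar w+\varepsilon^{-1}$ | $2+\bar c$ | $1$ | $\nu+\bar w+\varepsilon^{-1}C_\infty^2\lvert\mathcal A\rvert$ |

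*Proof.* The first three columns are obtained as in [6, Lemmas 3.1, 3.4, 3.5]. The bounds $\|a\|$ and $\|b\|$ follow from the Cauchy–Schwarz inequality. For $k_0$, choose $y=p$ and let $u$ be the extension of $\xi$ by zero, or $u=0$ for (MY). The additional term $(cp,p)$ is nonnegative.

For the last column, let $(y,u)\in\ker B$. Then $y=S_hu$, and testing with $y$ gives $\|y\|_{H^1}^2\le(u,y)$. In particular, $\|y\|_{H^1}\le\|u\|$.

For (CC), $u$ vanishes on $\mathcal A$. As $S_h$ is self-adjoint, duality gives $\|y\|\le C_\infty\|u\|_{L^1}\le C_\infty|\mathcal I|^{1/2}\|u\|$.

For (MC), testing with $\xi=u|_{\mathcal A}$ shows that $(u,y)_{L^2(\mathcal A)}\le0$. Hence $\|y\|_{H^1}^2\le|\mathcal I|^{1/3}\|u\|\,\|y\|_{L^6}$, and so $\|y\|\le C_6|\mathcal I|^{1/3}\|u\|$.

For (MY), we have $\|y\|\le\|u\|$ and $\|y\|_{L^2(\mathcal A)}^2\le C_\infty^2|\mathcal A|\,\|u\|^2$.

Inserting these estimates into $a$ completes the proof. □

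### 4.1. Semilinear State Equations.

**COROLLARY 4.2.** *Suppose that the Newton step satisfies the lower bound in (1.3b) with some $\alpha_0>0$. Take $\sigma=0.9/\|a\|$, $\tau=1.2/k_0^2$ and $\theta=1$. Let $\Gamma=1$, $\varepsilon^{-2}$ or $\varepsilon^{-1}$ for (CC), (MC) or (MY), respectively. Then $\kappa(T_1)\le C\Gamma/\alpha_0$. Moreover, the pcg error is reduced by the factor $\delta\in(0,1)$ after at most*

$$J+\Big\lceil\sqrt{C\Gamma/\nu}\,\Big(\log\frac2\delta+J\log\frac{C\Gamma}{\alpha_0}\Big)\Big\rceil$$

*steps. Here $C$ depends only on $\bar w$ and $\bar c$, and $J$ is the number of Neumann eigenvalues of $-\Delta+1$ below $2\bar w/\nu$.*

*Proof.* The first claim follows from Corollary 2.3 and Lemma 4.1.

Let $x=(y,u)\in\ker B$, with $y$ orthogonal in $L^2$ to the first $J$ Neumann eigenfunctions. Then $\bar w\|y\|^2\le\frac\nu2\|y\|_{H^1}^2\le\frac\nu2\|u\|^2$, and hence

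$$a(x,x)\ge\frac\nu2\|u\|^2\ge\frac\nu4\big(\|y\|_{H^1}^2+\|u\|^2\big).$$

By Theorem 2.2(c), at most $J$ eigenvalues $\lambda_j$ lie below $\lambda_-(\sigma\nu/4)$. By (2.7), $\lambda_+/\lambda_-(\sigma\nu/4)\le C\Gamma/\nu$.

We now use the usual treatment of outlying eigenvalues [1]. In the pcg error bound, multiply the Chebyshev polynomial of $[\lambda_-(\sigma\nu/4),\lambda_+]$ by the factors $1-\lambda/\lambda_j$. Each factor has modulus at most $\kappa(T_1)$ on the spectrum. The step count follows from (1.4). □

For fixed $\nu$, $\varepsilon$, $\bar w$ and $\bar c$, this bound is independent of the mesh and of the active set. It grows only logarithmically as the second-order condition degenerates.

### 4.2. Linear State Equations.

For $\phi=0$ we have $w=1$, $c=0$ and $\alpha_0=\nu/2$. Assume that $C_\infty$ is bounded. Lemma 4.1 and (2.9) then give the following orders for the work per digit. Both columns use the same scalar products.

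| | from (1.2) | from Theorem 2.5 |
|---|---|---|
| (CC) | $\nu^{-1/2}$ | $(1+\lvert\mathcal I\rvert/\nu)^{1/2}\log(e/\nu)$ |
| (MC) | $\varepsilon^{-1}\nu^{-1/2}$ | $\varepsilon^{-1}(1+\lvert\mathcal I\rvert^{2/3}/\nu)^{1/2}\log(e/\nu)$ |
| (MY) | $(\varepsilon\nu)^{-1/2}$ | $\nu^{-1/2}(1+\lvert\mathcal A\rvert/\varepsilon)^{1/2}\log(e/\varepsilon)$ |

By (2.9), the method of Theorem 2.5 also satisfies the bounds in the left column. For a (CC) step with $|\mathcal I|=O(\nu)$, which corresponds to a nearly bang-bang control, the work bound drops from $\nu^{-1/2}$ to $\log(e/\nu)$.

## 5. Concluding Remarks.

**Summary and Conclusions.** Under its usual scaling conditions, the pcg method of [6, 18] needs coercivity on $\ker B$ and no sign condition elsewhere. For semidefinite $A$, damping the multiplier update by $\sqrt\alpha$ makes its worst-case rate asymptotically optimal as $\alpha\to0$ among deterministic matrix-vector methods. For $\kappa_0\ge2$, the optimal asymptotic work per digit of such methods under (1.3) is of order $\sqrt{\kappa_0}\,\Lambda$, and a pcg method attains it.

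**Outlook.** The exact value of $\rho^*(\mathcal C_1)$ is not determined here. In particular, for fixed $\gamma>0$ the bounds of Theorem 3.2 differ by a constant factor even as $\alpha\to0$. The lower bounds do not cover randomized methods, nor methods that use the matrix entries. The estimates of Section 4 are not uniform in $\nu$ and $\varepsilon$, because the scalar products of [6] were kept. The behavior of both methods in finite precision has not been tested.
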